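\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\heat}{\mathsf H}
\newcommand{\gen}{\mathcal L}
\newcommand{\sa}{\mathsf a}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
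\newcommand{\cF}{\mathcal F}
\newcommand{\WM}{W_{2,M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks[1]

\title{Dimension-Free Accuracy Bounds for\\ Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the classical Moreau--Yosida unadjusted Langevin algorithm (MYULA) approximates the marginals of nonsmooth lattice models in a number of iterations that does not depend on the dimension. The target is $\pi\propto e^{-f-g}$, where $f$ is smooth and strongly convex and $g$ is a sum of convex Lipschitz terms in boundedly many coordinates each, such as total variation or the $\ell_1$ norm. When the interactions are local, the Wasserstein bias of the marginal on any coordinate set $S$ is $O(\sqrt{|S|}\,(\lambda+h\log(1/h)))$. No relation between the step size $h$ and the smoothing parameter $\lambda\ge0$ is needed, and the proximal map is the exact, nonlocal one. Accuracy $\varepsilon$ therefore takes $\widetilde O(\sqrt{|S|}/\varepsilon)$ iterations. Without any locality of $f$, the full law is approximated in $\widetilde O(\sqrt d/\varepsilon)$ iterations, whereas the earlier near-linear bound gives $\widetilde O(d^2/\varepsilon)$ for these penalties. Both rates are optimal for MYULA up to logarithms. They follow from one estimate in weighted Wasserstein distances, whose proof uses conditional curvature bounds in place of density ratios.
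\end{abstract}
\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}

Many posterior distributions in imaging and sparse regression have the form
\[
 \pi(\mathrm dx)\propto e^{-f(x)-g(x)}\dd x,\qquad x\in\R^d,
\]
with a smooth, $m$-strongly convex $f$ and a nonsmooth convex penalty $g$. The Moreau--Yosida unadjusted Langevin algorithm (MYULA) of \citet{DMP2018} was designed for them. It iterates
\begin{equation}\label{eq:myula}
 \widehat X_{k+1}=\widehat X_k-h\nabla f(\widehat X_k)-h\nabla g_\lambda(\widehat X_k)+\sqrt{2h}\,\xi_{k+1},
 \qquad \nabla g_\lambda=\lambda^{-1}(I-\prox_{\lambda g}),
\end{equation}
where the $\xi_k$ are independent standard Gaussian vectors.

\citet{NearLinear} recently showed that MYULA reaches Wasserstein accuracy $\varepsilon$ in $\widetilde O(\varepsilon^{-1})$ iterations when the model is fixed. Their bound contains the term $G^4/(m^2\varepsilon)$, where $G$ is the Lipschitz constant of $g$. For total variation or the $\ell_1$ norm, $G$ is of order $\sqrt d$, so the theorem asks for $\lambda\lesssim d^{-1}$ and $h\lesssim d^{-2}$. Such values cannot be used on a large image. One would like to choose $h$ and $\lambda$ independently of $d$ and still trust pixelwise means, standard deviations, and quantiles.

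Two difficulties arise in this regime. First, the law of the chain is nearly singular with respect to $\pi$, already for product targets, so the density-ratio estimates of \cite{NearLinear} fail. Second, known bounds on the marginal bias of Langevin algorithms need a bounded Hessian with sparse or weak interactions. The Moreau envelope of total variation has curvature $\lambda^{-1}$ and couples pixels at every distance.

\subsection{Contribution}

We write $g=\sum_jg_j$, where $g_j$ is $G_j$-Lipschitz and depends on at most $r$ coordinates. The role of $G$ is taken by
\[
 \gamma:=\max_i\sum_{j:\ g_j\text{ depends on }x_i}G_j,
\]
which is independent of $d$ in the examples above. Let $L$ be the smoothness constant of $f$, and set $\Lambda=L+\gamma^2$ and $\kappa=\Lambda/m$. Theorem~\ref{thm:bias} shows that, for $h\Lambda\le1/16$ and every $\lambda\ge0$, the law $\mu_N$ of $\widehat X_N$ satisfies
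\[
 \limsup_{N\to\infty}\sqrt m\,\WM(\mu_N,\pi)\le C\Lambda\Bigl(\lambda+h\log\frac e{h\Lambda}\Bigr)\sqrt{\tr M}.
\]
Here $\WM$ is the Wasserstein distance for the cost $\sum_iM_i(x_i-y_i)^2$, the weight $M$ is arbitrary provided it varies slowly along interactions, and $C$ depends only on $r$. Two choices of $M$ give the complexity bounds of Theorem~\ref{thm:complexity}.
\begin{itemize}
\item If all interactions have bounded range on a $q$-dimensional lattice, the marginal on any set $S$ is $\varepsilon$-accurate in $\sqrt m\,W_2$ after $\widetilde O(\kappa^{1+q/4}\sqrt{|S|}/\varepsilon)$ iterations. The dimension does not appear, even inside logarithms. No weak-interaction condition is imposed.
\item For an arbitrary, possibly dense $f$, the full law is $\varepsilon$-accurate after $\widetilde O(\kappa\sqrt d/\varepsilon)$ iterations. Up to logarithms, this is the bound of \citet{PW} for smooth targets, with $L$ replaced by $L+\gamma^2$.
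\end{itemize}
The case $\lambda=0$ is the subgradient Langevin algorithm and is included.

\paragraph{Proof strategy.}
We compare MYULA with a reference Euler chain in which each $g_j$ is mollified at a scale of order $h$. The reference chain is joined to its diffusion by a family of processes that alternate exact and Euler steps. Along this family, the derivative of the stationary law consists of three terms, each linear in the Hessian (Section~\ref{sec:residual}). We control them through the conditional mean of the curvature seen by one coordinate. That bound involves at most $r$ coordinates at a time and is uniform in the starting point (Section~\ref{sec:curvature}). Finally, a convexity inequality shows that MYULA stays within $O(h+\lambda)$ of the reference chain in the weighted norm (Section~\ref{sec:stability}). This last step never differentiates the proximal map.

\subsection{Related Work}

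\paragraph{Bounds for MYULA.}
The first guarantees are due to \citet{DMP2018}. Xin and Zhang obtained the accuracy exponents $2$ for structured penalties \citep{ActiveTrace}, and $4/3$ \citep{Corrector} and $1$ \citep{NearLinear} for general Lipschitz penalties. These results concern the full law, and their bounds grow at least linearly in $d$ for the $\ell_1$ norm and total variation. From \cite{NearLinear} we take the splitting of an Euler step into a drift map and a heat path, and the idea of keeping the Hessian as a weight in the energy of a Poisson solution. Their theorem needs no block structure, so ours does not contain it.

\paragraph{Delocalization of bias.}
\citet{CCNW} discovered that, for smooth potentials with sparse interactions, the unadjusted Langevin algorithm has marginal bias $O(\sqrt{h|S|\log d})$ in $W_2$. They also showed that this fails for some rotated product measures, so a structural assumption is necessary. \citet{LackerZhou} removed the logarithm, worked in relative entropy, and treated some nonconvex and weakly interacting targets. Hamiltonian samplers and ridge-separable models are studied in \citep{CCNWHMC,CPW}. All of these works assume a Lipschitz gradient, and their constants degenerate as its Lipschitz constant grows. Our marginal bound needs no smoothness of $g$ and is of first order in $h$, up to a logarithm.

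\paragraph{Other samplers.}
For total-variation deblurring, \citet{Flock} obtain dimension-independent guarantees for a Metropolis-within-Gibbs sampler and for the error of smoothing the prior. Proximal samplers based on restricted Gaussian steps \citep{FanYuanChen,LiuChewi} depend polylogarithmically on $1/\varepsilon$ and polynomially on $d$. These are different algorithms. We study the iteration \eqref{eq:myula} without modification.

\paragraph{Tools.}
Several ingredients adapt classical ideas: weak error expansions \citep{TalayTubaro}, exponential weights \citep{CombesThomas}, form bounds for potentials of Kato type \citep{AizenmanSimon}, and local Poincar\'e inequalities \citep{BGL}. Charging the roughness of a drift to only one of two coupled trajectories is in the spirit of \citet{ChampagnatJabin}.

\section{Preliminaries}

\subsection{Weighted norms and transport}

For a positive semidefinite matrix $M$, a vector $v$, and a matrix $N$, put $\norm v_M^2=v^\top Mv$ and $\norm N_M^2=\tr(N^\top MN)$. The subscript is omitted when $M=I$. The rows of the Jacobian $\nabla F$ are the gradients $\nabla F_i$, so $\norm{\nabla F}_M^2=\sum_iM_i\norm{\nabla F_i}^2$ for $M=\diag(M_i)$. For laws with finite second moments,
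\[
 \WM^2(\mu,\nu):=\inf_{X\sim\mu,\ Y\sim\nu}\E\norm{X-Y}_M^2,\qquad W_2:=W_{2,I}.
\]
We write $\mu^S$ for the marginal of $\mu$ on $S\subset\{1,\dots,d\}$, and $\mu(\phi)=\int\phi\dd\mu$. The notation $\widetilde O$ hides logarithmic factors.

\begin{lemma}[From test functions to transport]\label{lem:transport}
Let $M$ be positive definite and let $(\nu_b)_{0\le b\le h}$ be continuous in $W_2$. Suppose that, for each $\phi\in C_c^\infty(\R^d)$, the map $b\mapsto\nu_b(\phi)$ is differentiable on $(0,h)$ and
$|\partial_b\nu_b(\phi)|\le a\,\nu_b(\norm{\nabla\phi}_{M^{-1}}^2)^{1/2}$.
Then $\WM(\nu_0,\nu_h)\le ah$.
\end{lemma}

\begin{proof}
A linear change of variables reduces to $M=I$. For finite sums $\varphi(b,x)=\sum_l\chi_l(b)\phi_l(x)$ of products of test functions, the hypothesis gives
$|\iint\partial_b\varphi\dd\nu_b\dd b|\le a\sqrt h\,(\iint\norm{\nabla\varphi}^2\dd\nu_b\dd b)^{1/2}$.
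By the Riesz theorem there is a field $v_b$ with $\partial_b\nu_b+\Div(v_b\nu_b)=0$ and $\int_0^h\norm{v_b}_{L^2(\nu_b)}^2\dd b\le a^2h$. A weakly continuous solution of this equation satisfies $W_2(\nu_0,\nu_h)\le\int_0^h\norm{v_b}_{L^2(\nu_b)}\dd b$ \citep[Theorem~8.3.1]{AGS}.
\end{proof}

\subsection{The heat operator}

Let $\heat_\sigma\psi(x)=\E\psi(x+\sqrt{2\sigma}\,\xi)$ with $\xi\sim N(0,I)$. Suppose that $\psi\ge0$ and a bounded vector field $v$ depend on at most $r$ coordinates. Differentiating the Gaussian kernel in those coordinates gives
\begin{equation}\label{eq:heat}
 \norm{\nabla\heat_\sigma\psi}\le C\sigma^{-1/2}\heat_{2\sigma}\psi,
 \qquad |\Div\heat_\sigma v|\le C\sigma^{-1/2}\sup\norm v .
\end{equation}
Here and below, $c$ and $C$ denote positive constants that depend only on $r$.

\section{MYULA with Local Penalties}

\subsection{Problem formulation and assumptions}

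Let $J=J_f\sqcup J_g$ be a finite index set. Each $j\in J$ has a nonempty \emph{block} $S_j\subset\{1,\dots,d\}$, and $\Pi_j$ is the projection onto the coordinates in $S_j$.

\begin{assumption}[Smooth component]\label{ass:f}
We have $f=\sum_{j\in J_f}f_j$, where $f_j\in C^2(\R^d)$ depends only on the coordinates in $S_j$, and
\[
 0\preceq\nabla^2f_j\preceq L_j\Pi_j,\qquad \max_i\sum_{j\in J_f:\,i\in S_j}L_j\le L,\qquad \nabla^2f\succeq mI,\quad m>0.
\]
\end{assumption}

These blocks may have any size. In particular, every $f$ with $mI\preceq\nabla^2f\preceq LI$ qualifies as a single block.

\begin{assumption}[Nonsmooth component]\label{ass:g}
We have $g=\sum_{j\in J_g}g_j$, where $g_j$ is convex, is $G_j$-Lipschitz, and depends only on the coordinates in $S_j$. Moreover,
\[
 |S_j|\le r\quad(j\in J_g),\qquad \max_i\sum_{j\in J_g:\,i\in S_j}G_j\le\gamma.
\]
\end{assumption}

Set
\[
 \Lambda:=L+\gamma^2,\qquad \kappa:=\frac\Lambda m,\qquad \ell:=\log\frac e{h\Lambda},\qquad \theta:=\frac{c_0}{\sqrt\kappa},
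\]
where $c_0\in(0,1/2]$ is a small constant depending only on $r$. A positive diagonal matrix $M$ is \emph{admissible} if $M_i\le e^\theta M_{i'}$ whenever $i$ and $i'$ lie in a common block. The identity is always admissible.

In \eqref{eq:myula}, $\prox_{\lambda g}$ is the exact proximal map of the whole penalty. For $\lambda=0$, we take $\nabla g_0$ to be any measurable selection of $\partial g$. The law of $\widehat X_k$ is $\mu_k$, and $\mu_0$ has a finite second moment.

\subsection{Main results}

\begin{theorem}[Weighted error bound]\label{thm:bias}
There are constants $c_0,C>0$, depending only on $r$, with the following property. Under Assumptions~\ref{ass:f} and~\ref{ass:g}, let $0<h\Lambda\le1/16$ and $\lambda\ge0$. For every admissible $M$ and every $N\ge0$,
\begin{equation}\label{eq:main}
 \sqrt m\,\WM(\mu_N,\pi)\le2e^{-mhN/64}\sqrt m\,\WM(\mu_0,\pi)+C\Lambda(\lambda+h\ell)\sqrt{\tr M}.
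\end{equation}
\end{theorem}

To read off marginal bounds, join two coordinates by an edge when they lie in a common block. Let $\dist$ be the graph distance and put
\[
 \mathcal V:=\max_i\sum_{i'}e^{-\theta\dist(i,i')}.
\]
If every ball of radius $k$ has at most $C_*(1+k)^q$ vertices, summation by parts gives $\mathcal V\le C_{q,r}C_*\kappa^{q/2}$, whatever the value of $d$.

\begin{theorem}[End-to-end complexity]\label{thm:complexity}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, let $S$ be a nonempty set of coordinates and $n:=\min\{d,|S|\mathcal V\}$. Start MYULA at a point $x_0$, let $x_\star$ minimize $f+g$, and set $R_0:=1+\sqrt m\norm{x_0-x_\star}_\infty$. For $0<h\Lambda\le1/16$ and $\lambda\ge0$,
\begin{equation}\label{eq:marginal}
 \sqrt m\,W_2(\mu_N^S,\pi^S)\le C\sqrt n\,\bigl[R_0e^{-mhN/64}+\Lambda(\lambda+h\ell)\bigr].
\end{equation}
In particular, for $0<\varepsilon\le1$, the left side is at most $\varepsilon$ if
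\begin{equation}\label{eq:choice}
 \lambda\le\frac{c\,\varepsilon}{\Lambda\sqrt n},\qquad
 h=\frac{c\,\varepsilon}{\Lambda\sqrt n\log(en/\varepsilon)},\qquad
 N\ge\frac{C\kappa\sqrt n}{\varepsilon}\,\log\frac{en}\varepsilon\,\log\frac{enR_0}\varepsilon .
\end{equation}
\end{theorem}

The two theorems are proved in Sections~\ref{sec:proof-bias} and~\ref{sec:proof-complexity}. The choice \eqref{eq:choice} depends on $S$ only through $|S|$, so one run serves all marginals of a given size.

\begin{remark}[Total-variation deblurring]
On a two-dimensional pixel grid, let $f(x)=\norm{\mathsf Bx-y}^2/(2\sigma^2)+m\norm x^2/2$, where $\mathsf B$ is a periodic box blur of fixed width. Let $g$ be $\beta$ times the isotropic total variation. Then $r=3$, and we may take $L=\sigma^{-2}+m$ and $\gamma=3\sqrt3\,\beta$. Also $\mathcal V=O(\kappa)$. The law of every pixel is therefore $\varepsilon$-accurate after $\widetilde O(\kappa^{3/2}/\varepsilon)$ iterations, uniformly in the image size for bounded $R_0$. The same accuracy holds for its mean, its standard deviation, and its quantile function in $L^2(0,1)$.
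\end{remark}

\begin{remark}[Dense likelihoods]
For $g=\beta\norm\cdot_1$ and any $f$ with $mI\preceq\nabla^2f\preceq LI$, take $S=\{1,\dots,d\}$. This gives $N=\widetilde O((L+\beta^2)\sqrt d/(m\varepsilon))$. The bound of \citet{NearLinear} contains $\beta^4d^2/(m^2\varepsilon)$ in this case.
\end{remark}

\begin{remark}[Optimality]
The order $\sqrt{|S|}/\varepsilon$ cannot be improved. Take $f=\norm x^2/2$, $g=0$, $x_0=(1,\dots,1)$, $h\le1$, and $\varepsilon\le1/2$. The coordinates of $\widehat X_N$ are independent Gaussians with mean $a=(1-h)^N$ and variance $(1-a^2)/(1-h/2)$. Put $\eta=\varepsilon/\sqrt{|S|}$. Accuracy $\varepsilon$ forces $a\le\eta$ and a variance of at most $(1+\eta)^2$, hence $h\le4\eta$. Since $a\ge1-Nh$, it follows that $N\ge\sqrt{|S|}/(8\varepsilon)$.
\end{remark}

\section{Proof of the Main Results}

The change of variables $x\mapsto\sqrt\Lambda\,x$ replaces $(h,\lambda,m)$ by $(\Lambda h,\Lambda\lambda,m/\Lambda)$ and preserves $\sqrt m\,\WM$. Also, \eqref{eq:main} is homogeneous in $M$. We therefore assume from now on that
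\begin{equation}\label{eq:normal}
 \Lambda=1,\qquad \tr M=1,\qquad h\le1/16 .
\end{equation}
Thus $m,L,\gamma\le1$, $\theta=c_0\sqrt m$, and $\ell=\log(e/h)$. The constants $C$ below do not depend on $c_0$, which will be decreased finitely many times.

\subsection{Weights and the reference chain}

Let $\omega_j:=\min_{i\in S_j}M_i$.

\begin{lemma}[Weighted matrix inequalities]\label{lem:weights}
Let $A=\sum_{j\in J}A^j\succeq mI$, where $0\preceq A^j\preceq a^j\Pi_j$. Define
\[
 \sa_i:=\sum_{j:\,i\in S_j}a^j,\qquad \sa:=\diag(\sa_i),\qquad A^\pm:=\sum_j\omega_j^{\pm1}A^j .
\]
For all $z,v\in\R^d$ and either sign,
\begin{gather}
 A^+\preceq M\sa,\qquad A^-\preceq2M^{-1}\sa,\qquad |z^\top Av|\le\norm z_{A^+}\norm v_{A^-},\label{eq:w1}\\
 |z^\top(M^{\pm1}A-A^\pm)v|\le3\theta\norm z_{M^{\pm1}\sa}\norm v_{A^\pm},\label{eq:w2}\\
 v^\top M^{\pm1}Av\ge\tfrac14\norm v_{A^\pm}^2+\tfrac m4\norm v_{M^{\pm1}}^2-C\theta^2\norm v_{M^{\pm1}\sa}^2 .\label{eq:w3}
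\end{gather}
\end{lemma}

The proof is in Appendix~\ref{app:weights}. We can write $\nabla f(x)-\nabla f(y)=\bar A(x-y)$, where $\bar A$ is the average of $\sum_j\nabla^2f_j$ on the segment from $y$ to $x$. The lemma applies to $\bar A$ with $\sa\preceq I$. For small $c_0$ it gives
\begin{equation}\label{eq:w4}
 z^\top M\bar Az\ge\tfrac14\norm z_{\bar A^+}^2+\tfrac m8\norm z_M^2,
 \qquad \norm{\bar Az}_M^2\le2\norm z_{\bar A^+}^2 .
\end{equation}
Assumption~\ref{ass:g} and \eqref{eq:normal} also give
\begin{equation}\label{eq:sumG}
 \sum_{j\in J_g}\omega_jG_j\le1,\qquad \sum_{j\in J_g}\omega_jG_j\norm{\Pi_jz}^2\le\norm z_M^2 .
\end{equation}

Fix a smooth probability density $\varrho$ supported in $[-1,1]$, and let $\varrho_\delta(z)=\prod_i\delta^{-1}\varrho(z_i/\delta)$. The \emph{reference potential} is
\[
 U=U_\delta:=f+\sum_{j\in J_g}g_j*\varrho_\delta,\qquad \pi_\delta\propto e^{-U_\delta}.
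\]
From now on $A=\nabla^2U$, and $A^j$ is the Hessian of the $j$th term. We take $a^j=L_j$ for $j\in J_f$ and $a^j=\Delta(g_j*\varrho_\delta)$ for $j\in J_g$. Then $\sa_i\le1+C/\delta$. We fix a constant $C_0\ge8\sqrt r$ such that
\begin{equation}\label{eq:regular}
 \delta\ge C_0h\quad\Longrightarrow\quad A\preceq\sa\preceq(8h)^{-1}I .
\end{equation}
The \emph{reference chain} is $Y_{k+1}=Y_k-h\nabla U(Y_k)+\sqrt{2h}\,\xi_{k+1}$. It contracts $W_2$ by the factor $1-mh$, so it has a unique invariant law $\widehat\pi_{\delta,h}$.

\begin{proposition}[Bias of the reference chain]\label{prop:reference}
If $\delta\ge C_0h$, then $\sqrt m\,\WM(\widehat\pi_{\delta,h},\pi_\delta)\le Ch\ell$.
\end{proposition}

Let $\partial^\rho g_j(x)$ be the closed convex hull of the subgradients of $g_j$ at points $p$ with $\norm{p-x}_\infty\le\rho$. A \emph{$\rho$-chain} is a sequence
\begin{equation}\label{eq:rho-chain}
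 \widehat X_{k+1}=\widehat X_k-h\nabla f(\widehat X_k)-h\sum_{j\in J_g}\zeta_j(\widehat X_k)+\sqrt{2h}\,\xi_{k+1},
\end{equation}
where the maps $\zeta_j$ are measurable and $\zeta_j(x)\in\partial^\rho g_j(x)$. The reference chain is a $\delta$-chain.

\begin{proposition}[Stability]\label{prop:stability}
Let $\rho\ge\delta\ge C_0h$. Drive a $\rho$-chain and the reference chain by the same noise, independent of a square-integrable pair $(\widehat X_0,Y_0)$. Then
\[
 \E\norm{\widehat X_N-Y_N}_M^2\le2e^{-mhN/32}\,\E\norm{\widehat X_0-Y_0}_M^2+C\rho^2/m .
\]
\end{proposition}

Proposition~\ref{prop:reference} is proved in Section~\ref{sec:residual}, and Proposition~\ref{prop:stability} in Section~\ref{sec:stability}.

\subsection{The analytic estimates}\label{sec:inputs}

Fix $\delta\ge C_0h$. Here and in Sections~\ref{sec:residual} and~\ref{sec:curvature}, we assume that the $f_j$ are smooth, with bounded derivatives of all orders at least two. Appendix~\ref{app:regularity} removes this assumption. Test functions and fields are smooth, with derivatives of polynomial growth.

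For $0<b\le h$, define the \emph{kick times} $t_k:=kh-b$, $k\in\mathbb Z$, and the map $T:=I-b\nabla U$. Consider the right-continuous process $X$ that follows the Langevin diffusion of $U$ on $[(k-1)h,t_k)$, jumps to $T(X_{t_k-})$ at time $t_k$, and moves as $\sqrt2$ times a Brownian motion on the \emph{heat interval} $[t_k,kh]$. In other words,
\[
 \mathrm dX_s=-\nabla U(X_{s-})\,\alpha(\mathrm ds)+\sqrt2\dd B_s,
\]
where $\alpha$ is Lebesgue measure on $\cT:=\bigcup_k[(k-1)h,t_k]$ plus an atom of mass $b$ at each $t_k$. We use the version on $\R$ whose law is $h$-periodic. It exists and has all moments because the flow over one period is a strict contraction. For $b=h$, the sequence $X_{kh-}$ is the reference chain. Except in Lemma~\ref{lem:kato}, we assume $b<h$.

Write $\E_s$ for conditional expectation given the past up to time $s$, and $A_s:=A(X_{s-})$. Let $T_s=T$ at kick times and $T_s=I$ otherwise. For $s<t$, set
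\[
 P_{s,t}F(x):=\E[F(X_{t-})\mid X_s=x],
\]
acting componentwise on vector fields.

For a scalar $F$, let $w_s=\nabla P_{s,t}F$ and $V_s=w_s(X_s)$. Differentiating the backward equation, and using the chain rule at kicks, gives
\begin{equation}\label{eq:V}
 \mathrm dV_s=A_sV_s\,\alpha(\mathrm ds)+\sqrt2\,\nabla w_s(X_s)\dd B_s,
 \qquad V_{t_k-}=(I-bA_{t_k})V_{t_k}.
\end{equation}
Taking expectations yields, for $s<s'<t$,
\begin{equation}\label{eq:duhamel}
 w_s=P_{s,s'}(w_{s'}\circ T_{s'})-\int_{(s,s']}P_{s,u}\bigl(A\,(w_u\circ T_u)\bigr)\,\alpha(\mathrm du).
\end{equation}
If $t$ is not a kick time, this also holds for $s'=t$, with $w_t=\nabla F$. On each heat interval, $\nabla w_s(X_s)$ is a martingale.

Let $d_s\in(0,h]$ be the distance from $s$ to the first kick strictly after $s$, and define
\[
 K(\sigma):=\min\{\sigma^{-1/2},h^{-1}\},\qquad \Theta(s):=\ell+hK(d_s)^2,\qquad
 \cB_{s,t}(F):=\E\tr\bigl(A_s\nabla P_{s,t}F(X_s)\bigr).
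\]
The next four lemmas are proved in Section~\ref{sec:curvature}.

\begin{lemma}[Curvature pairing]\label{lem:pairing}
Let $s,t\in\cT$ with $0<\sigma:=t-s\le2$. For vector fields $F$ and $v$,
\begin{align}
 |\cB_{s,t}(F)|^2&\le C\bigl(K(\sigma)+\Theta(s)\bigr)
 \min\bigl\{\E\norm{\nabla F(X_{t-})}_{M^{-1}}^2,\ \sigma^{-1}\E\norm{F(X_{t-})}_{M^{-1}}^2\bigr\},\label{eq:pair1}\\
 |\cB_{s,t}(Av)|&\le C\bigl(K(\sigma)+\Theta(s)\bigr)\sigma^{-1/2}\bigl(\E\norm{v(X_{t-})}_{A_t^-}^2\bigr)^{1/2}.\label{eq:pair2}
\end{align}
\end{lemma}

\begin{lemma}[Divergence of a curvature flux]\label{lem:div}
For a kick time $t$ and a vector field $v$,
\[
 |\E\Div(Av)(X_{t-})|\le C\ell\,\bigl(\E\norm{v(X_{t-})}_{A_t^-}^2\bigr)^{1/2}.
\]
\end{lemma}

\begin{lemma}[Drift moment]\label{lem:drift}
For a kick time $t$, we have $\E\norm{\nabla U(X_{t-})}_{A_t^+}^2\le Ch/b$.
\end{lemma}

\begin{lemma}[Weighted energy]\label{lem:energy}
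For $\phi\in C_c^\infty(\R^d)$, let $w_s=\nabla P_{s,0}\phi$ and $V_s=w_s(X_s)$, and put
\[
 \cE(s):=\E\norm{V_s}_{M^{-1}}^2,\qquad \cD(s):=\E\norm{\nabla w_s(X_s)}_{M^{-1}}^2,\qquad \cC(s):=\E\norm{V_s}_{A_s^-}^2 .
\]
Then
\[
 \int_{(-\infty,0)}\sqrt{\cC}\dd\alpha+\int_{-\infty}^0\sqrt{\cD}\dd s+\sqrt{hb}\sum_{k\le0}\sqrt{\cC(t_k)}\le C\sqrt{\cE(0)/m}.
\]
\end{lemma}

\subsection{The stationary residual}\label{sec:residual}

Let $\gen=\Delta-\ip{\nabla U}{\nabla}$. For $0\le b\le h$, define the Markov operators
\[
 \mathsf Q_b\phi:=(\heat_b\phi)\circ T,\qquad \mathsf R_b:=e^{(h-b)\gen}\mathsf Q_b,
\]
and let $\nu_b$ be the invariant law of $\mathsf R_b$. Then $\nu_0=\pi_\delta$ and $\nu_h=\widehat\pi_{\delta,h}$. For $0<b<h$, we have $X_{kh}\sim\nu_b$.

\begin{lemma}[Exact derivative]\label{lem:derivative}
The curve $b\mapsto\nu_b$ is continuous in $W_2$. For $0<b<h$, in the notation of Lemma~\ref{lem:energy},
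\begin{equation}\label{eq:derivative}
 \partial_b\nu_b(\phi)=b\sum_{k\le0}\E\Bigl[\tr\bigl(A_{t_k}\nabla w_{t_k}(X_{t_k})\bigr)
 +\Div\bigl(A\,(w_{t_k}\circ T)\bigr)(X_{t_k-})
 -\nabla U(X_{t_k-})^\top A_{t_k}V_{t_k}\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
For a smooth $\psi$, let $w=\nabla\heat_b\psi$. Then $\nabla\mathsf Q_b\psi=(I-bA)(w\circ T)$, and
\begin{align*}
 \partial_b\mathsf Q_b\psi&=(\Div w)\circ T-\ip{\nabla U}{w\circ T},\\
 \Delta\mathsf Q_b\psi&=(\Div w)\circ T-b\tr\bigl(A\,((\nabla w)\circ T)\bigr)-b\Div\bigl(A\,(w\circ T)\bigr).
\end{align*}
Since $\partial_b\mathsf R_b=e^{(h-b)\gen}(\partial_b\mathsf Q_b-\gen\mathsf Q_b)$, we obtain
\begin{equation}\label{eq:one-step}
 \partial_b\mathsf R_b\psi=b\,e^{(h-b)\gen}\Bigl[\tr\bigl(A\,((\nabla w)\circ T)\bigr)+\Div\bigl(A\,(w\circ T)\bigr)-\nabla U^\top A\,(w\circ T)\Bigr].
\end{equation}
Appendix~\ref{app:regularity} proves the continuity of the curve and the formula
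\begin{equation}\label{eq:series}
 \partial_b\nu_b(\phi)=\sum_{l\ge0}\nu_b\bigl((\partial_b\mathsf R_b)\mathsf R_b^l\phi\bigr).
\end{equation}
As $\nabla\heat_b\mathsf R_b^l\phi=w_{t_{-l}}$, this is \eqref{eq:derivative}.
\end{proof}

All terms of \eqref{eq:derivative} are expectations along the same process. One energy inequality therefore controls them, and no change of measure is needed.

\begin{proof}[Proof of Proposition~\ref{prop:reference}]
We have $\cE(0)=\nu_b(\norm{\nabla\phi}_{M^{-1}}^2)$. By Lemma~\ref{lem:transport}, it suffices to bound each of the three sums in \eqref{eq:derivative} by $C\ell\sqrt{\cE(0)/m}$.

\emph{The divergence and drift terms.}
By Lemma~\ref{lem:div}, the second sum is at most $C\ell b\sum_k\sqrt{\cC(t_k)}$ in absolute value. By \eqref{eq:w1} and Lemma~\ref{lem:drift}, the third is at most $C\sqrt{hb}\sum_k\sqrt{\cC(t_k)}$. Lemma~\ref{lem:energy} bounds both.

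\emph{The trace term.}
Put $k_0=\lceil1/h\rceil$ and $\varkappa(\sigma)=(\sigma^{-1/2}+\ell)\sigma^{-1/2}$. Apply \eqref{eq:duhamel} with $s=t_k$, taking $s'=t_{k+k_0}$ if $k\le-k_0$ and $s'=0$ otherwise. In both cases $s'\in\cT$ and $s'-s\le2$. Since $\Theta(t_k)\le2\ell$, Lemma~\ref{lem:pairing} gives
\[
 \bigl|\E\tr\bigl(A_{t_k}\nabla w_{t_k}(X_{t_k})\bigr)\bigr|
 \le C\!\int_{(t_k,s']}\!\varkappa(u-t_k)\sqrt{\cC(u)}\,\alpha(\mathrm du)+
 \begin{cases}C\sqrt{\ell\,\cD(t_{k+k_0})},&k\le-k_0,\\ C\varkappa(-t_k)\sqrt{\cE(0)},&k>-k_0.\end{cases}
\]
For $u\in\cT$, the distances from $u$ to the earlier kicks are at least $b,b+h,b+2h,\dots$. Hence
\[
 b\sum_{k:\,0<u-t_k\le2}\varkappa(u-t_k)\le b\varkappa(b)+h\sum_{1\le l\le2/h}\varkappa(lh)\le C\ell .
\]
Also $b\sqrt{\cD(t_k)}\le\int_{t_k}^{kh}\sqrt{\cD}\dd s$, because $\cD$ is nondecreasing on heat intervals. The first sum in \eqref{eq:derivative} is therefore at most
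\[
 C\ell\Bigl(\int_{(-\infty,0)}\sqrt{\cC}\dd\alpha+\int_{-\infty}^0\sqrt{\cD}\dd s+\sqrt{\cE(0)}\Bigr).
\]
Lemma~\ref{lem:energy} and $m\le1$ complete the proof.
\end{proof}

\subsection{Proof of the weighted error bound}\label{sec:proof-bias}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Take $\delta=C_0h$ and $\rho=\max\{\delta,\lambda\}$.

\emph{MYULA is a $\rho$-chain.}
Let $p=\prox_{\lambda g}(x)$, with $p=x$ if $\lambda=0$. Then $\nabla g_\lambda(x)\in\partial g(p)=\sum_j\partial g_j(p)$. Write $\nabla g_\lambda(x)=\sum_j\zeta_j(x)$ with $\zeta_j(x)\in\partial g_j(p)$. The decomposition of least norm is measurable in $x$. Each coordinate of the sum is at most $\gamma\le1$ in absolute value, so $\norm{p-x}_\infty\le\lambda\le\rho$.

\emph{The mollification bias.}
Let $0<\delta'<\delta$ and $0<h'\le\delta'/C_0$. The Euler chain of $U_{\delta'}$ with step $h'$ is a $\delta$-chain. Apply Proposition~\ref{prop:stability} with step $h'$ and both chains stationary, and let $N\to\infty$. This gives $\sqrt m\,\WM(\widehat\pi_{\delta',h'},\widehat\pi_{\delta,h'})\le C\delta$. Now let $h'\downarrow0$, using Proposition~\ref{prop:reference}, and then $\delta'\downarrow0$. Since $U_{\delta'}\to f+g$ uniformly, $\pi_{\delta'}\to\pi$ in $W_2$. Thus $\sqrt m\,\WM(\pi,\pi_\delta)\le C\delta$, and Proposition~\ref{prop:reference} yields
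\begin{equation}\label{eq:ref-target}
 \sqrt m\,\WM(\widehat\pi_{\delta,h},\pi)\le Ch\ell .
\end{equation}

\emph{Conclusion.}
Couple $\widehat X_0\sim\mu_0$ and $Y_0\sim\widehat\pi_{\delta,h}$ optimally for $\WM$. Proposition~\ref{prop:stability} gives
\[
 \WM(\mu_N,\widehat\pi_{\delta,h})\le\sqrt2\,e^{-mhN/64}\WM(\mu_0,\widehat\pi_{\delta,h})+C(h+\lambda)/\sqrt m .
\]
Two applications of \eqref{eq:ref-target} and the triangle inequality prove \eqref{eq:main}.
\end{proof}

\subsection{Proof of the end-to-end complexity theorem}\label{sec:proof-complexity}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
We first bound the initial distance, still under \eqref{eq:normal}. Choose $\zeta_j^\star\in\partial g_j(x_\star)$ with $\nabla f(x_\star)+\sum_j\zeta_j^\star=0$. Let $X\sim\pi$ and $Z=X-x_\star$. On $S_j$ we have $|M_i-\omega_j|\le2\theta\omega_j$, so monotonicity of $\partial g_j$ gives
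\[
 \ip{MZ}{\nabla g_j(X)-\zeta_j^\star}\ge-4\theta\omega_jG_j\norm{\Pi_jZ}\quad\text{almost surely}.
\]
Integration by parts, \eqref{eq:w4}, and \eqref{eq:sumG} now give
\[
 1=\tr M=\E\ip{MZ}{\nabla(f+g)(X)}\ge\tfrac m8\E\norm Z_M^2-4\theta\,\E\norm Z_M .
\]
As $\theta\le\sqrt m$, this implies $m\E\norm Z_M^2\le C$. Undoing the normalization, we obtain $\sqrt m\,\WM(\mu_0,\pi)\le CR_0\sqrt{\tr M}$ for every admissible $M$.

If $M_i=1$ on $S$, then $W_2(\mu_N^S,\pi^S)\le\WM(\mu_N,\pi)$. We apply Theorem~\ref{thm:bias} to two such weights. The first is $M=I$, with trace $d$. The second is $M_i=\max\{e^{-\theta\dist(i,S)},\eta\}$ with $0<\eta<1$. It is admissible and has trace at most $|S|\mathcal V+\eta d$. Letting $\eta\downarrow0$ proves \eqref{eq:marginal}.

Under \eqref{eq:choice}, we have $\ell\le C\log(en/\varepsilon)+\log(1/c)$. For small $c$, the bias term in \eqref{eq:marginal} is therefore at most $\varepsilon/2$. The condition on $N$ makes the other term at most $\varepsilon/2$.
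\end{proof}

\section{Curvature Estimates}\label{sec:curvature}

We now prove the four lemmas of Section~\ref{sec:inputs}. By convexity and \eqref{eq:regular}, the flow of $X$ is $1$-Lipschitz in the starting point. Hence, for scalar $F$, the process $\norm{\nabla P_{u,t}F(X_u)}$ is a submartingale, and $\norm{\nabla P_{u,t}F}\le P_{u,t}\norm{\nabla F}$. It\^o's formula gives
\[
 F(X_{t-})=P_{s,t}F(X_s)+\sqrt2\int_s^t\ip{\nabla P_{u,t}F(X_u)}{\mathrm dB_u}.
\]
For $s<u<t$, these facts imply the local Poincar\'e inequality and its reverse:
\begin{align}
 \E_s\bigl|F(X_{t-})-P_{s,t}F(X_s)\bigr|^2&\le2(t-s)\,\E_s\norm{\nabla F(X_{t-})}^2,\label{eq:poincare}\\
 2(u-s)\norm{\nabla P_{s,t}F(X_s)}^2&\le\E_s|P_{u,t}F(X_u)|^2\le\E_sF(X_{t-})^2 .\label{eq:reverse}
\end{align}

\subsection{The conditional mean of the curvature}

\begin{lemma}\label{lem:kato}
Let $0<b\le h$ and $j\in J_g$. Let $\psi$ be either $\Delta(g_j*\varrho_\delta)$ or $\Delta\heat_\tau g_j$ with $\tau>0$. For $t\in\cT$ and $s<t$, from every starting point at time $s$,
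\begin{equation}\label{eq:kato0}
 \E_s\psi(X_{t-})\le CG_j\bigl(1+(t-s)^{-1/2}\bigr).
\end{equation}
Consequently, for $t-s\le2$ and every coordinate $i$,
\begin{equation}\label{eq:kato}
 \E_s\,\sa_i(X_{t-})\le CK(t-s).
\end{equation}
\end{lemma}

\begin{proof}
The function $\psi$ is nonnegative, bounded, and continuous, and it depends only on the coordinates in $S_j$. It is the divergence of a field bounded by $G_j$. By \eqref{eq:heat}, after dividing $\psi$ by $CG_j$ we may assume that $\heat_\sigma\psi\le\sigma^{-1/2}$ for all $\sigma>0$. By the tower property we may also assume $t-s\le1$. Condition on $X_s=x$.

Because $t\in\cT$, each kick in $(s,t)$ is followed by its whole heat interval before time $t$. Spread the displacement of the kick uniformly over that interval. This writes $X_{t-}$ as the endpoint of an It\^o process whose drift, at each time, is either $0$ or $-\nabla U(X_{u-})$ for a deterministic earlier or equal time $u$. Each coordinate of this drift has variance at most $C$. Indeed, $|\partial_i(g*\varrho_\delta)|\le1$, and \eqref{eq:poincare} applies to the $1$-Lipschitz function $\partial_if$. After subtracting the mean drift, the $S_j$-coordinates of $X_{t-}$ are a deterministic translate of $Z_{t-s}$, where
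\[
 Z_u=\sqrt2\,B'_u+\int_0^u\beta_{u'}\dd u',\qquad \E\norm{\beta_u}^2\le C,
\]
$B'$ is a Brownian motion in $\R^{S_j}$, and $\beta$ is adapted.

Let $\mathcal N:=\sup\sqrt u\,\E\psi(Z_u+y)$, the supremum being over $0<u\le t-s$ and all $y$. It is finite because $\psi$ is bounded. It\^o's formula for the backward heat flow gives
\[
 \E\psi(Z_u+y)=\heat_u\psi(y)+\int_0^u\E\ip{\beta_{u-\sigma}}{\nabla\heat_\sigma\psi(Z_{u-\sigma}+y)}\dd\sigma .
\]
The function $\heat_{2\sigma}\psi$ is an average of translates of $\psi$ and is bounded by $\sigma^{-1/2}$. Hence \eqref{eq:heat} gives
\[
 \E\norm{\nabla\heat_\sigma\psi(Z_{u-\sigma}+y)}^2
 \le C\sigma^{-3/2}\min\bigl\{\mathcal N(u-\sigma)^{-1/2},\sigma^{-1/2}\bigr\}
 \le C\sigma^{-3/2}(1+\mathcal N)u^{-1/2}.
\]
By Cauchy--Schwarz, the integral above is at most $C\sqrt{1+\mathcal N}$. Thus $\mathcal N\le1+C\sqrt{1+\mathcal N}$, so $\mathcal N\le C$. This proves \eqref{eq:kato0}. Summing over the blocks that contain $i$, and using $\sa_i\le h^{-1}$, gives \eqref{eq:kato}.
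\end{proof}

\subsection{Trace and smoothing inequalities}

\begin{lemma}\label{lem:trace}
Let $t\in\cT$ and $0<\sigma=t-s\le2$. For a scalar function $F$ and a vector field $v$,
\begin{align}
 \E_s(\sa_iF^2)(X_{t-})&\le CK(\sigma)\,\E_s\bigl(F^2+\sigma\norm{\nabla F}^2\bigr)(X_{t-}),\label{eq:trace}\\
 \norm{\nabla P_{s,t}(Av)}_{M^{-1}}^2&\le C\sigma^{-1}K(\sigma)\,P_{s,t}\norm v_{A^-}^2 .\label{eq:smooth}
\end{align}
In \eqref{eq:trace}, one may instead evaluate $F$ and $\nabla F$ at $X_t$, keeping $\sa_i$ at $X_{t-}$. Inequality \eqref{eq:smooth} also holds with $I$ and $A$ in place of $M$ and $A^-$.
\end{lemma}

\begin{proof}
Let $\sigma_l=2^{-l}\sigma$ and $F_l=\E_{t-\sigma_l}F(X_{t-})$. Then $F(X_{t-})=F_0+\sum_{l\ge0}(F_{l+1}-F_l)$ in $L^2$. The $l$th increment is known at time $t-\sigma_{l+1}$, so \eqref{eq:kato} and \eqref{eq:poincare} give
\[
 \E_s\bigl[\sa_i(X_{t-})(F_{l+1}-F_l)^2\bigr]\le CK(\sigma_{l+1})\sigma_l\,\E_s\norm{\nabla F(X_{t-})}^2 .
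\]
Here $K(\sigma_{l+1})\sigma_l\le C2^{-l/2}\sigma K(\sigma)$. Similarly, $\E_s[\sa_i(X_{t-})F_0^2]\le CK(\sigma)F_0^2$. Minkowski's inequality proves \eqref{eq:trace}. Applying it to $F\circ T_t$ gives the version at $X_t$, since $T_t$ is $1$-Lipschitz.

For a deterministic $z$ and $u=s+\sigma/2$, inequalities \eqref{eq:w1} and \eqref{eq:kato} give
\[
 |z^\top P_{u,t}(Av)|^2\le P_{u,t}\norm z_{A^+}^2\cdot P_{u,t}\norm v_{A^-}^2\le CK(\sigma)\norm z_M^2\,P_{u,t}\norm v_{A^-}^2 .
\]
Thus $\norm{P_{u,t}(Av)}_{M^{-1}}^2\le CK(\sigma)P_{u,t}\norm v_{A^-}^2$. Applying \eqref{eq:reverse} to each component proves \eqref{eq:smooth}. The argument does not use the value of $\tr M$, so it also applies to $M=I$.
\end{proof}

\subsection{Second derivatives and the curvature pairing}

\begin{proof}[Proof of Lemma~\ref{lem:pairing}]
Put $s'=s+\sigma/4$ and $s''=s+3\sigma/4$. We first show that, for scalar $F$ and $w_u=\nabla P_{u,t}F$,
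\begin{equation}\label{eq:key}
 \E\bigl[\sa_i(X_{s-})\norm{w_s(X_s)}^2\bigr]\le C\bigl(K(\sigma)+\Theta(s)\bigr)\,\E\norm{w_{s''}(X_{s''})}^2 .
\end{equation}

\emph{An energy bound.}
Let $R^2=\E_s\norm{V_{s''}}^2$ and $D(u)=\E_s\norm{\nabla w_u(X_u)}^2$. Since $0\preceq bA\preceq I$, equation \eqref{eq:V} implies
\[
 \E_s\norm{V_u}^2\le R^2\quad(s\le u\le s''),\qquad 2\int_s^{s''}D(u)\dd u\le R^2 .
\]
A kick $u\in(s,s']$ satisfies $u+b\le t$, hence $u+b/2\le s''$. As $D$ is nondecreasing on $[u,u+b/2]$, we get
\begin{equation}\label{eq:D-alpha}
 \int_{(s,s']}D\dd\alpha\le2\int_s^{s''}D\dd u\le R^2 .
\end{equation}

\emph{A bound on $\nabla w_s$.}
Differentiate \eqref{eq:duhamel} and evaluate at $X_s$. By \eqref{eq:reverse}, the first term contributes at most $C\sigma^{-1/2}R$. For the integrand, use the unweighted form of \eqref{eq:smooth}, then $A\preceq\sa$, and then \eqref{eq:trace} for each component of $w_u$. With $\tau=u-s$, this gives
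\[
 \bigl\|\nabla P_{s,u}\bigl(A\,(w_u\circ T_u)\bigr)(X_s)\bigr\|\le C\tau^{-1/2}K(\tau)\bigl(R+\sqrt{\tau D(u)}\bigr).
\]
Separating the first kick after $s$ from the later ones, we have
\[
 \int_{(s,s']}\tau^{-1/2}K(\tau)\,\alpha(\mathrm du)
 \le\int_0^1\tau^{-1/2}K(\tau)\dd\tau+\frac h{d_s}+\sum_{1\le l\le1/h}\frac1l\le C\ell+\frac h{d_s}.
\]
The same bound holds for the integral of $K(\tau)^2$. Cauchy--Schwarz and \eqref{eq:D-alpha} now give
\[
 \norm{\nabla w_s(X_s)}\le C\Gamma R,\qquad \Gamma:=\sigma^{-1/2}+\ell+h/d_s\ge1 .
\]
Apply \eqref{eq:trace} on the time interval $[s-\Gamma^{-2},s]$ to the components of $w_s$. It bounds the left side of \eqref{eq:key} by $C\Gamma\,\E R^2$. That side is also at most $h^{-1}\E R^2$. Since $\min\{\Gamma,h^{-1}\}\le K(\sigma)+\Theta(s)$, we obtain \eqref{eq:key}.

\emph{The pairing.}
For a matrix $N$, applying \eqref{eq:w1} column by column gives $|\tr(AN)|^2\le2\tr(M\sa)\norm N_{M^{-1}\sa}^2$. By \eqref{eq:kato}, $\E\tr(M\sa)(X_{s-})\le C$. For a vector field $F$, apply \eqref{eq:key} to $F_i$ with the curvature $\sa_i$, and sum with weights $M_i^{-1}$. The result is
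\[
 |\cB_{s,t}(F)|^2\le C\bigl(K(\sigma)+\Theta(s)\bigr)\,\E\norm{\nabla P_{s'',t}F(X_{s''})}_{M^{-1}}^2 .
\]
The two bounds in \eqref{eq:pair1} follow from $\norm{\nabla P_{s'',t}F_i}\le P_{s'',t}\norm{\nabla F_i}$ and from \eqref{eq:reverse}. For $F=Av$, inequality \eqref{eq:smooth} gives \eqref{eq:pair2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:div}]
Let $F=Av$, and assume by homogeneity that $\E\norm{v(X_{t-})}_{A_t^-}^2\le1$. Apply \eqref{eq:V} to $F_i$, take the $i$th component, and sum over $i$. Taking expectations gives
\[
 \E\Div F(X_{t-})=\E\Div(P_{t-1,t}F)(X_{t-1})+\int_{(t-1,t)}\cB_{s,t}(F)\,\alpha(\mathrm ds).
\]
Since $|\tr N|\le\norm N_{M^{-1}}$, the first term is bounded by $C$, by \eqref{eq:smooth}. By \eqref{eq:pair2}, the second is bounded by
\[
 C\int_{(t-1,t)}\bigl(K(\sigma)+\Theta(s)\bigr)\sigma^{-1/2}\alpha(\mathrm ds),\qquad\sigma=t-s .
\]
The atoms lie at $\sigma=h,2h,\dots$, so the part containing $K$ is at most $C\ell$. For $\sigma<h$ we have $d_s=\sigma$ and $\Theta(s)\le\ell+K(\sigma)$, which again contributes at most $C\ell$. Over any full period,
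\[
 \int\Theta\dd\alpha\le h\ell+h\int_0^hK(\sigma)^2\dd\sigma+bhK(h)^2\le Ch\ell .
\]
The range $\sigma\ge h$ thus contributes at most $Ch\ell\sum_{1\le l\le1/h}(lh)^{-1/2}\le C\ell$.
\end{proof}

\subsection{Proof of the drift and energy bounds}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $x_f$ minimize $f$, and define
\[
 F(x):=\sum_{j\in J_f}\omega_j\bigl(f_j(x)-\ip{\nabla f_j(x_f)}x\bigr).
\]
Then $0\preceq\nabla^2F\preceq M$ and $\Delta F\le1$. With $z=x-x_f$, we have $\nabla f=\bar Az$ and $\nabla F=\bar A^+z$. Put $p=\norm{\nabla f}_M$. By \eqref{eq:w4},
\[
 c\sqrt m\,\norm z_M\norm z_{\bar A^+}\le z^\top M\bar Az\le\norm z_M\,p .
\]
Together with \eqref{eq:w2}, this gives $\norm{\nabla F-M\nabla f}_{M^{-1}}\le C\theta p/\sqrt m\le p/4$ for small $c_0$. Since $\norm{\nabla U-\nabla f}_M\le1$, it follows that $\ip{\nabla F}{\nabla U}\ge\frac34p^2-\frac54p$. Therefore
\[
 \gen F\le C,\qquad F\circ T-F\le-b\bigl(\tfrac34p^2-\tfrac54p\bigr)+\tfrac12b^2(p+1)^2\le-\tfrac b4p^2+Cb .
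\]
The mean of $F(X_s)$ is $h$-periodic. Adding its changes over the three parts of a period gives $b\,\E p(X_{t-})^2\le Ch$. Finally, \eqref{eq:w1} and \eqref{eq:trace} with $\sigma=1$ give
\[
 \E\norm{\nabla U(X_{t-})}_{A_t^+}^2\le2\sum_iM_i\,\E\bigl[\sa_i\,(1+(\partial_if)^2)\bigr](X_{t-})\le C\bigl(1+\E p(X_{t-})^2\bigr)\le\frac{Ch}b.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:energy}]
By \eqref{eq:V},
\[
 \mathrm d\cE=\Bigl(2\E[V_s^\top M^{-1}A_sV_s]-\alpha(\{s\})\,\E\norm{A_sV_s}_{M^{-1}}^2\Bigr)\alpha(\mathrm ds)+2\cD\dd s .
\]
By \eqref{eq:w1} and \eqref{eq:regular}, the subtracted term is at most $\cC(s)/8$. For the first term we use \eqref{eq:w3}. Its error is controlled by \eqref{eq:trace} with $\sigma=1$, which gives $\E\norm{V_s}_{M^{-1}\sa(X_{s-})}^2\le C(\cE(s)+\cD(s))$ for $s\in\cT$. Since $\theta^2=c_0^2m$, for small $c_0$ we obtain
\begin{equation}\label{eq:dE}
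 \mathrm d\cE\ge\bigl(\tfrac14\cC+\tfrac m4\cE-\tfrac12\cD\bigr)\alpha(\mathrm ds)+2\cD\dd s .
\end{equation}

On the period $I_k=((k-1)h,kh]$, set $\cC_k=\int_{I_k}\cC\dd\alpha$, $\cD_k=\int_{I_k}\cD\dd s$, and $\cE_k=\cE(kh)$. We have $\alpha(I_k)=h$. Also $\int_{I_k}\cD\dd\alpha\le\cD_k$, because $\cD$ is nondecreasing on the heat interval. Hence \eqref{eq:dE} first gives $\cE\ge\cE_{k-1}-\cD_k/2$ on $I_k$, and then
\[
 \cE_k\ge(1+mh/4)\cE_{k-1}+\tfrac14\cC_k+\cD_k .
\]
Iteration yields $\sum_{k\le0}(1+mh/4)^{|k|}(\cC_k+\cD_k)\le4\cE(0)$. By Cauchy--Schwarz,
\[
 \sum_{k\le0}\sqrt{h(\cC_k+\cD_k)}\le C\sqrt{\cE(0)/m}.
\]
The contribution of $I_k$ to each of the three terms in the lemma is at most $\sqrt{h(\cC_k+\cD_k)}$.
\end{proof}

\section{Stability Under Displaced Subgradients}\label{sec:stability}

\subsection{A convexity inequality}

For $j\in J_g$, define
\[
 \Omega_j(y,\tau):=\heat_\tau g_j(y)-g_j(y)=\int_0^\tau\Delta\heat_\sigma g_j(y)\dd\sigma,
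 \qquad 0\le\Omega_j(y,\tau)\le CG_j\sqrt\tau .
\]
The error term in the next lemma depends on $y$ but not on $x$. We will therefore need no information on the law of MYULA.

\begin{lemma}\label{lem:convex}
If $\zeta\in\partial^\rho g_j(x)$, $\zeta'\in\partial^\rho g_j(y)$, and $\tau\ge\rho^2$, then
\[
 \ip{x-y}{\zeta-\zeta'}\ge5\sqrt\tau\,\norm{\zeta-\zeta'}-C\,\Omega_j(y,\tau).
\]
\end{lemma}

\begin{proof}
Work in $\R^{S_j}$. It suffices to show that $\ip{x-y-v}{\zeta-\zeta'}\ge-C\Omega_j(y,\tau)$ whenever $\norm v\le5\sqrt\tau$. This inequality is affine in $\zeta$ and $\zeta'$. We may thus assume that $\zeta\in\partial g_j(p)$ and $\zeta'\in\partial g_j(p')$, where $\norm{p-x}_\infty\le\rho$ and $\norm{p'-y}_\infty\le\rho$. Write $x-y-v=p-p'-v'$, so that $\norm{v'}\le C\sqrt\tau$. The subgradient inequality gives
\begin{gather*}
 \ip{p-p'-v'}\zeta\ge g_j(p)-g_j(p'+v'),\\
 \ip{p'-p}{\zeta'}\ge g_j(p')-g_j(p),\qquad
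 \ip{v'}{\zeta'}\ge g_j(p')-g_j(p'-v').
\end{gather*}
Adding these, we find
\[
 \ip{x-y-v}{\zeta-\zeta'}\ge2g_j(p')-g_j(p'+v')-g_j(p'-v').
\]
Subtract from $g_j$ an affine function supporting it at $y$, and call the result $\bar g\ge0$. The right side is unchanged, so it is at least $-\bar g(p'+v')-\bar g(p'-v')$. By convexity, $\bar g(p'\pm v')$ is at most the average of $\bar g$ over the ball of radius $\sqrt\tau$ about $p'\pm v'$. This ball lies within $C\sqrt\tau$ of $y$. The average is therefore at most $C\heat_\tau\bar g(y)=C\Omega_j(y,\tau)$.
\end{proof}

\subsection{Proof of the stability estimate}

\begin{proof}[Proof of Proposition~\ref{prop:stability}]
Let $\cF_k$ be the history up to step $k$. Sums over $j$ run over $J_g$. Put
\[
 Z_k:=\widehat X_k-Y_k,\qquad \eta_{j,k}:=\zeta_j(\widehat X_k)-\nabla(g_j*\varrho_\delta)(Y_k),\qquad
 \tau_{j,k}:=\theta^2\norm{\Pi_jZ_k}^2+\rho^2 .
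\]
Then $Z_{k+1}=Z_k-h\Xi_k$, where $\Xi_k=\bar AZ_k+\sum_j\eta_{j,k}$ and $\bar A$ is the averaged Hessian of $f$ between $Y_k$ and $\widehat X_k$. In particular, $Z_{k+1}$ is $\cF_k$-measurable.

\emph{One step.}
Define the dissipation
\[
 D_k:=\tfrac14\norm{Z_k}_{\bar A^+}^2+\tfrac m4\norm{Z_k}_M^2+\sum_j\omega_j\bigl(4\theta\norm{\Pi_jZ_k}+\rho\bigr)\norm{\eta_{j,k}} .
\]
Each coordinate of $\sum_j\eta_{j,k}$ is bounded by $2$, so $\norm{\sum_j\eta_{j,k}}_M^2\le4\sqrt r\sum_j\omega_j\norm{\eta_{j,k}}$. Using \eqref{eq:w4}, $h\le1/16$, and $\rho\ge8\sqrt r\,h$, we get
\begin{equation}\label{eq:Xi}
 h\norm{\Xi_k}_M^2\le\tfrac14\norm{Z_k}_{\bar A^+}^2+\rho\sum_j\omega_j\norm{\eta_{j,k}}\le D_k .
\end{equation}
Admissibility and Lemma~\ref{lem:convex} give
\[
 \omega_j^{-1}\ip{MZ_k}{\eta_{j,k}}\ge\ip{Z_k}{\eta_{j,k}}-2\theta\norm{\Pi_jZ_k}\norm{\eta_{j,k}}
 \ge\bigl(2\theta\norm{\Pi_jZ_k}+\rho\bigr)\norm{\eta_{j,k}}-C\Omega_j(Y_k,\tau_{j,k}).
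\]
Expand $\norm{Z_k-h\Xi_k}_M^2$ and use this bound, \eqref{eq:w4}, and the first inequality in \eqref{eq:Xi}. For a constant $C_1$,
\begin{equation}\label{eq:step}
 \E\norm{Z_{k+1}}_M^2\le\E\norm{Z_k}_M^2-h\E D_k+C_1h\,O_k,
 \qquad O_k:=\sum_j\omega_j\E\,\Omega_j(Y_k,\tau_{j,k}).
\end{equation}

\emph{A corrector for $O_k$.}
The scale $\tau_{j,k}$ is correlated with $Y_k$, so we average the curvature over future times. Define
\[
 \Phi_{j,k}(\tau):=h\sum_{l\ge k}e^{-(l-k)h}\Omega_j(Y_l,\tau),\qquad \Psi_k:=\sum_j\omega_j\E\,\Phi_{j,k}(\tau_{j,k}).
\]
We have $\partial_\tau\Omega_j=\Delta\heat_\tau g_j$. For $\cF_k$-measurable $\tau,\tau'\ge0$, inequality \eqref{eq:kato0} with $b=h$ therefore gives
\begin{equation}\label{eq:Phi-lip}
 \E\bigl[\,|\Phi_{j,k+1}(\tau)-\Phi_{j,k+1}(\tau')|\bigm|\cF_k\bigr]\le CG_j|\tau-\tau'| .
\end{equation}
Moreover, $\Phi_{j,k}=h\Omega_j(Y_k,\cdot)+e^{-h}\Phi_{j,k+1}$, and $h\Omega_j(Y_k,\tau_{j,k})\le CG_j\tau_{j,k}$ because $h\le\sqrt{\tau_{j,k}}$. Taking $\tau'=0$ in \eqref{eq:Phi-lip} and using \eqref{eq:sumG}, we obtain
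\begin{equation}\label{eq:Psi}
 0\le\Psi_k\le C\bigl(\theta^2\E\norm{Z_k}_M^2+\rho^2\bigr).
\end{equation}
Next multiply the recursion for $\Phi_{j,k}$ by $e^h\le1+2h$, and apply \eqref{eq:Phi-lip} to $\tau_{j,k}$ and $\tau_{j,k+1}$. Both are $\cF_k$-measurable. This gives
\begin{equation}\label{eq:O}
 hO_k\le(1+2h)\Psi_k-\Psi_{k+1}+C\sum_j\omega_jG_j\E|\tau_{j,k+1}-\tau_{j,k}| .
\end{equation}
By \eqref{eq:w4} and $\theta\le\sqrt m$,
\[
 \theta\sum_iM_i|Z_{k,i}||\Xi_{k,i}|\le\sqrt2\,\theta\norm{Z_k}_M\norm{Z_k}_{\bar A^+}+2\theta\sum_j\omega_j\norm{\Pi_jZ_k}\norm{\eta_{j,k}}\le CD_k .
\]
Together with \eqref{eq:Xi}, this implies
\begin{equation}\label{eq:dtau}
 \sum_j\omega_jG_j|\tau_{j,k+1}-\tau_{j,k}|\le\theta^2\Bigl(2h\sum_iM_i|Z_{k,i}||\Xi_{k,i}|+h^2\norm{\Xi_k}_M^2\Bigr)\le C\theta hD_k .
\end{equation}

\emph{Contraction.}
Let $E_k:=\E\norm{Z_k}_M^2+C_1\Psi_k$. Combining \eqref{eq:step} with \eqref{eq:Psi}--\eqref{eq:dtau}, and taking $c_0$ small, we find
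\[
 E_{k+1}\le E_k-\tfrac h2\E D_k+2C_1h\Psi_k\le E_k-\tfrac{mh}{16}\E\norm{Z_k}_M^2+Ch\rho^2 .
\]
By \eqref{eq:Psi}, we also have $\E\norm{Z_k}_M^2\le E_k\le2\E\norm{Z_k}_M^2+C\rho^2$. Hence $E_{k+1}\le(1-mh/32)E_k+Ch\rho^2$, and iteration proves the proposition.
\end{proof}

\section{Conclusion}

For penalties made of local convex terms, nonsmoothness enters the error of MYULA only by replacing $L$ with $L+\gamma^2$. On lattice models, the step size and the smoothing parameter can be chosen independently of the dimension, and every marginal of fixed size is $\varepsilon$-accurate after $\widetilde O(1/\varepsilon)$ iterations. The proof uses strong convexity and the bound on the size of the nonsmooth blocks. We do not know whether the factor $\log(e/(h\Lambda))$ is necessary, and we do not claim that the power of $\kappa$ in the marginal bound is optimal.

\appendix

\section{Weighted Matrix Inequalities}\label{app:weights}

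\begin{proof}[Proof of Lemma~\ref{lem:weights}]
For $i\in S_j$ we have $\omega_j\le M_i\le e^\theta\omega_j\le2\omega_j$. Hence
\[
 \sum_j\omega_ja^j\Pi_j\preceq M\sa,\qquad \sum_j\omega_j^{-1}a^j\Pi_j\preceq2M^{-1}\sa .
\]
This proves the first two statements in \eqref{eq:w1}. The third follows from $|z^\top A^jv|\le\norm z_{A^j}\norm v_{A^j}$ and Cauchy--Schwarz in $j$.

For $|p|\le1$, the diagonal matrix $(M/\omega_j)^p-I$ has entries of size at most $2\theta$ on $S_j$. Since $A^j=\Pi_jA^j\Pi_j$,
\[
 |z^\top(M^{\pm1}-\omega_j^{\pm1}I)A^jv|\le2\theta\,\omega_j^{\pm1}\sqrt{a^j}\,\norm{\Pi_jz}\norm v_{A^j}.
\]
Summing and using Cauchy--Schwarz gives \eqref{eq:w2}. With $z=v$, Young's inequality then gives
\[
 v^\top M^{\pm1}Av\ge\tfrac34\norm v_{A^\pm}^2-C\theta^2\norm v_{M^{\pm1}\sa}^2 .
\]
In the same way, $\norm{M^{\pm1/2}v}_{A^j}\le\omega_j^{\pm1/2}(\norm v_{A^j}+2\theta\sqrt{a^j}\norm{\Pi_jv})$, so
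\[
 m\norm v_{M^{\pm1}}^2\le\norm{M^{\pm1/2}v}_A^2\le2\norm v_{A^\pm}^2+C\theta^2\norm v_{M^{\pm1}\sa}^2 .
\]
The last two displays imply \eqref{eq:w3}.
\end{proof}

\section{Differentiability and Smooth Approximation}\label{app:regularity}

In this appendix, $C'$ may depend on all the data, including $d$, $h$, and the higher derivatives of $U$. Its value enters no quantitative estimate.

\paragraph{Proof of \eqref{eq:series}.}
The operator $\mathsf R_b$ is generated by a random map that depends continuously on $b$ in $L^2$. The first derivative of this map is bounded by $e^{-mh}$, and its second derivative by $C'$, uniformly in $b$ and in the noise. The laws $\nu_b$ are thus the fixed points of a continuous family of uniform $W_2$-contractions, so they depend continuously on $b$.

Let $\phi_l=\mathsf R_b^l\phi$. The chain rule gives $\norm{\nabla\phi_l}_\infty\le C'e^{-mhl}$ and, in operator norm,
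\[
 \norm{\nabla^2\phi_{l+1}}_\infty\le e^{-2mh}\norm{\nabla^2\phi_l}_\infty+C'\norm{\nabla\phi_l}_\infty .
\]
Hence $\norm{\nabla^2\phi_l}_\infty\le C'e^{-mhl}$ as well. By \eqref{eq:one-step}, the function $(\partial_{b'}\mathsf R_{b'})\phi_l(x)$ is continuous in $(b',x)$ and bounded by $C'e^{-mhl}(1+\norm x)$. Invariance of $\nu_{b'}$ and the convergence $\phi_l\to\nu_b(\phi)$ give the telescoping identity
\[
 \nu_{b'}(\phi)-\nu_b(\phi)=\sum_{l\ge0}\nu_{b'}\bigl((\mathsf R_{b'}-\mathsf R_b)\phi_l\bigr).
\]
Divide by $b'-b$ and let $b'\to b$. Each term converges by the $W_2$-continuity of $\nu_b$, and the geometric bound allows us to sum the limits.

\paragraph{Removing the smoothness of $f$.}
Replace each $f_j$ by $f_j*\varrho_\eta$. This preserves Assumption~\ref{ass:f} with the same blocks and constants, and makes all derivatives of order at least two bounded. The gradient of $f$ changes uniformly by at most some $\epsilon_\eta$, which tends to $0$ with $\eta$. By synchronous coupling, the iterates of the reference chain from a fixed point change by at most $\epsilon_\eta/m$. The laws $\pi_\delta$ and $\widehat\pi_{\delta,h}$ change by at most the same amount in $W_2$. Proposition~\ref{prop:reference} therefore passes to the limit. So does \eqref{eq:kato0} for the reference chain, since $\psi$ is bounded and continuous. These are the only two statements used outside the smooth setting.

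\phantomsection
\addcontentsline{toc}{section}{References}
\begin{thebibliography}{18}

\bibitem[Aizenman and Simon(1982)]{AizenmanSimon}
Michael Aizenman and Barry Simon.
\newblock Brownian motion and Harnack inequality for Schr\"odinger operators.
\newblock \emph{Communications on Pure and Applied Mathematics}, 35(2):209--273, 1982.

\bibitem[Ambrosio et~al.(2008)Ambrosio, Gigli, and Savar\'e]{AGS}
Luigi Ambrosio, Nicola Gigli, and Giuseppe Savar\'e.
\newblock \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}.
\newblock Birkh\"auser, second edition, 2008.

\bibitem[Bakry et~al.(2014)Bakry, Gentil, and Ledoux]{BGL}
Dominique Bakry, Ivan Gentil, and Michel Ledoux.
\newblock \emph{Analysis and Geometry of Markov Diffusion Operators}.
\newblock Springer, 2014.

\bibitem[Champagnat and Jabin(2018)]{ChampagnatJabin}
Nicolas Champagnat and Pierre-Emmanuel Jabin.
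\newblock Strong solutions to stochastic differential equations with rough coefficients.
\newblock \emph{Annals of Probability}, 46(3):1498--1541, 2018.

\bibitem[Chen et~al.(2026a)Chen, Cheng, Niles-Weed, and Weare]{CCNW}
Yifan Chen, Xiaoou Cheng, Jonathan Niles-Weed, and Jonathan Weare.
\newblock Convergence of unadjusted Langevin in high dimensions: delocalization of bias.
\newblock \emph{Communications on Pure and Applied Mathematics}, 79(6):1467--1491, 2026.

\bibitem[Chen et~al.(2026b)Chen, Cheng, Niles-Weed, and Weare]{CCNWHMC}
Yifan Chen, Xiaoou Cheng, Jonathan Niles-Weed, and Jonathan Weare.
\newblock Delocalization of bias in unadjusted Hamiltonian Monte Carlo and underdamped Langevin.
\newblock arXiv:2607.15208, 2026.

\bibitem[Chen et~al.(2026c)Chen, Pedrotti, and Whalley]{CPW}
Yuansi Chen, Francesco Pedrotti, and Peter~A. Whalley.
\newblock Dimension-free regimes for unadjusted Langevin in ridge-separable models: a subspace robust Wasserstein analysis.
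\newblock arXiv:2610.31431, 2026.

\bibitem[Combes and Thomas(1973)]{CombesThomas}
Jean-Michel Combes and Lawrence Thomas.
\newblock Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators.
\newblock \emph{Communications in Mathematical Physics}, 34:251--270, 1973.

\bibitem[Durmus et~al.(2018)Durmus, Moulines, and Pereyra]{DMP2018}
Alain Durmus, \'Eric Moulines, and Marcelo Pereyra.
\newblock Efficient Bayesian computation by proximal Markov chain Monte Carlo: when Langevin meets Moreau.
\newblock \emph{SIAM Journal on Imaging Sciences}, 11(1):473--506, 2018.

\bibitem[Fan et~al.(2023)Fan, Yuan, and Chen]{FanYuanChen}
Jiaojiao Fan, Bo Yuan, and Yongxin Chen.
\newblock Improved dimension dependence of a proximal algorithm for sampling.
\newblock In \emph{Conference on Learning Theory}, PMLR 195, pages 1473--1521, 2023.

\bibitem[Flock et~al.(2024)Flock, Liu, Dong, and Tong]{Flock}
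Rafael Flock, Shuigen Liu, Yiqiu Dong, and Xin~T. Tong.
\newblock Local MALA-within-Gibbs for Bayesian image deblurring with total variation prior.
\newblock arXiv preprint, 2024.

\bibitem[Lacker and Zhou(2025)]{LackerZhou}
Daniel Lacker and Fuzhong Zhou.
\newblock A hierarchical entropy method for the delocalization of bias in high-dimensional Langevin Monte Carlo.
\newblock arXiv:2509.08619, 2025.

\bibitem[Liu and Chewi(2026)]{LiuChewi}
Linghai Liu and Sinho Chewi.
\newblock A proximal gradient algorithm for composite log-concave sampling.
\newblock arXiv:2605.12461, 2026.

\bibitem[Pedrotti and Whalley(2026)]{PW}
Francesco Pedrotti and Peter~A. Whalley.
\newblock Wasserstein mixing time of the unadjusted Langevin algorithm.
\newblock arXiv:2608.02430, 2026.

\bibitem[Talay and Tubaro(1990)]{TalayTubaro}
Denis Talay and Luciano Tubaro.
\newblock Expansion of the global error for numerical schemes solving stochastic differential equations.
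\newblock \emph{Stochastic Analysis and Applications}, 8(4):483--509, 1990.

\bibitem[Xin and Zhang(2026a)]{ActiveTrace}
Yuchen Xin and Zhihua Zhang.
\newblock Active-trace complexity bounds for Moreau--Yosida unadjusted Langevin sampling.
\newblock arXiv:2608.13467, 2026.

\bibitem[Xin and Zhang(2026b)]{Corrector}
Yuchen Xin and Zhihua Zhang.
\newblock Poisson-corrector complexity bounds for Moreau--Yosida unadjusted Langevin sampling.
\newblock arXiv:2609.12594, 2026.

\bibitem[Xin and Zhang(2026c)]{NearLinear}
Yuchen Xin and Zhihua Zhang.
\newblock Near-linear accuracy bounds for Moreau--Yosida unadjusted Langevin sampling.
\newblock arXiv:2609.40193, 2026.

\end{thebibliography}

\end{document}
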